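\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\veps}{\varepsilon}
\newcommand{\FPT}{\mathsf{FPT}}
\renewcommand{\arraystretch}{1.25}

\begin{document}

\title{Polynomial-Time Approximation for Size-Constrained\\ k-Center and k-Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal and Jaiswal gave a single approximation method for a wide range of constrained $k$-center and $k$-supplier problems. Its running time is exponential in $k$. In polynomial time, constant factors have been obtained only for particular constraints, such as capacities, lower bounds and parities. We give a polynomial-time framework for constraints on the \emph{sizes} of the clusters.
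\begin{itemize}
\item We show that, as far as cluster sizes are concerned, every metric can be replaced by a forest. Given a radius $R$, we compute a forest on the facilities and offer each client at most two facilities, which are adjacent in the forest and within distance $15R$ of the client. \emph{Every} clustering of radius $R$ can be rearranged to use only these choices, with exactly the same cluster sizes.
\item This gives a deterministic polynomial-time $15$-approximation when the cluster sizes must belong to an arbitrary given set. The same holds with a constant number of classes of clusters, each with its own set, and with budgets on size-dependent costs. Any number of outliers is allowed, and no constraint is violated. If the facility locations also have arbitrary capacities, the factor is $23$. This improves the factor $25$ known for the special case of soft capacities with a uniform lower bound and outliers.
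\item No such result holds for two colors. If a constraint may count red and blue clients separately, then $k$-center is $\mathsf{NP}$-hard to approximate within $n^{1-\veps}$, even when only three pairs of counts are allowed. The same problem has a $2$-approximation in $\FPT$ time.
\end{itemize}
\end{abstract}

\section{Introduction}\label{section:introduction}

The subject of this paper is the following problem.

\begin{definition}[Size-Constrained $k$-Supplier]
We are given facility locations $L$ and clients $C$ in a metric space with distance function $d$, integers $k\ge1$ and $m\ge0$, a real $z>0$, and a \emph{size constraint} $\Sigma$, which is a family of multisets of $k$ non-negative integers. A \emph{clustering} consists of disjoint sets $O_1,\dots,O_k\subseteq C$ and centers $f_1,\dots,f_k\in L$. It is \emph{feasible} if the multiset of sizes $|O_1|,\dots,|O_k|$ belongs to $\Sigma$ and at most $m$ clients, the \emph{outliers}, are in no cluster. Its \emph{radius} is $\max_i\max_{x\in O_i}d(x,f_i)$, and its \emph{cost} is the $z$-th power of the radius. Find a feasible clustering of minimum cost.
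\end{definition}

\noindent The case $L=C$ is the size-constrained \emph{$k$-center} problem. We write $n=|C\cup L|$ and assume $k\le n$. Several clusters may have the same center; this is called \emph{soft} assignment. In the \emph{hard} assignment version the centers must be distinct.

Goyal and Jaiswal~\cite{GJ}, following Ding and Xu~\cite{DX}, split a constrained clustering problem into two tasks. The first looks only at the metric, and lists candidate center sets that are good for all clusterings at once. The second is a \emph{partition algorithm}, which enforces the constraint for a given center set. They obtain the factors $3^z$ for $k$-supplier and $2^z$ for $k$-center, which are optimal in $\FPT$ time. Their list, however, has $(k+m)^{O(k)}\cdot n$ entries. The known polynomial-time algorithms are tailored to individual constraints, and most of them require the allowed sizes to form an interval. This raises the question of whether a general method needs $\FPT$ time.

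We show that it does not for size constraints, and that it does for constraints on two colors. We keep the division into two tasks, and replace the exponential list by one small object.

\begin{definition}[Choice Forest]
A \emph{choice forest} is a forest $T$ whose nodes are distinct facility locations, together with a list $\Lambda(x)$ for each client $x$. Each list is empty, or a single node, or the two ends of an edge of $T$. A clustering \emph{respects} the choice forest if $f_i\in\Lambda(x)$ for all $i$ and all $x\in O_i$.
\end{definition}

\noindent The following is our main structural theorem. It is proved in Section~\ref{section:forest}.

\begin{theorem}\label{theorem:forest}
Given $L$, $C$, $d$ and $R\ge0$, one can compute in time $O(n^2\log n)$ a choice forest with the following properties.
\begin{enumerate}
\item[(a)] Every client is within distance $15R$ of each facility on its list.
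\item[(b)] For every $k$ and every clustering $O_1,\dots,O_k$ of radius at most $R$, there is a clustering $O'_1,\dots,O'_k$ that respects the forest and has $|O'_i|=|O_i|$ for all $i$.
\end{enumerate}
\end{theorem}

\noindent The forest depends on neither $k$, nor $m$, nor $\Sigma$. After it is computed, the metric plays no further role. What remains is the following task.

\begin{definition}[Forest Partition Algorithm]
A \emph{forest partition algorithm} for $\Sigma$ receives a choice forest and the number $m$. It outputs a feasible clustering that respects the forest, or reports that there is none.
\end{definition}

\begin{theorem}\label{theorem:reduction}
If a size constraint has a forest partition algorithm with running time $T_A$, then the corresponding $k$-supplier and $k$-center problems have a $15^z$-approximation algorithm with running time $O\big((n^2\log n+T_A)\log n\big)$.
\end{theorem}

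\noindent The proof is a search over $R$ and appears in Appendix~\ref{appendix:reduction}. On a forest, one dynamic program handles every constraint that can be checked by adding up a few numbers over the clusters.

\begin{definition}[Additive Size Constraint]
An \emph{additive} size constraint of dimension $D\ge1$ and range $W\ge1$ is given by sets of \emph{labels} $G(s)\subseteq\{0,\dots,W\}^D$ for $s=0,\dots,|C|$, which may be empty, and a set $\Omega\subseteq\mathbb{Z}^D$ with a polynomial-time membership test. The sizes $s_1,\dots,s_k$ satisfy the constraint if there are labels $g_i\in G(s_i)$ with $g_1+\dots+g_k\in\Omega$.
\end{definition}

\noindent No convexity or monotonicity is assumed. Table~\ref{table:definitions} gives examples. The first row contains the uniform $r$-gather, $r$-capacity and balanced problems, as well as congruence conditions with any modulus and requirements such as ``every cluster has $6$, $9$ or $20$ clients''. The second row contains the non-uniform $r$-gather, $r$-capacity and balanced problems of~\cite{GJ} with $t$ distinct pairs of bounds.

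\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|p{6.3cm}|p{4.9cm}|}
\hline
\# & \textbf{Problem} & \textbf{Description} & \textbf{Labels}\\\hline
1. & Allowed sizes & Every $|O_i|$ lies in a given set $A$. & $G(s)=\{1\}$ if $s\in A$, and $G(s)=\emptyset$ otherwise.\\\hline
2. & Size classes & The clusters form $t$ classes. Class $j$ has $k_j$ clusters, with sizes in a given set $A_j$. & $G(s)$ contains the $j$-th unit vector of $\mathbb{Z}^t$ if $s\in A_j$.\\\hline
3. & Size-dependent cost & $\sum_i g(|O_i|)$ is at most a given budget, for any $g$ with values in $\{0,\dots,W\}$. & $G(s)=\{g(s)\}$.\\\hline
4. & Bounded imbalance & The variance of the cluster sizes is at most a given number. & $G(s)=\{(s,s^2)\}$.\\\hline
\end{tabular}
\caption{Additive size constraints. They can be combined by concatenating labels.}\label{table:definitions}
\end{table}

\begin{theorem}\label{theorem:partition}
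Every additive size constraint has a forest partition algorithm with running time $(kW+1)^{O(D)}\cdot n^{O(1)}$.
\end{theorem}

\noindent The algorithm is given in Appendix~\ref{appendix:partition}. Theorems~\ref{theorem:reduction} and~\ref{theorem:partition} yield the following.

\begin{corollary}[Main Result]\label{corollary:main}
For additive size constraints of constant dimension and polynomial range, the $k$-supplier and $k$-center problems have a deterministic polynomial-time $15^z$-approximation algorithm. The constraint and the numbers $k$ and $m$ are part of the input.
\end{corollary}

\noindent For $k$-center, we may move the center of each non-empty cluster to one of its members, and give unused points to the empty clusters. The centers become distinct and the radius at most doubles. So the hard assignment version of $k$-center has a $30^z$-approximation under the same constraints.

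\subsection{Size Constraints With Location-Wise Capacities}

Suppose that each location $f$ also has a positive integer capacity $u(f)$, and that every clustering must satisfy $|O_i|\le u(f_i)$. The capacities may all be different. The framework extends with a larger constant.

\begin{theorem}\label{theorem:capacities}
With location-wise capacities, Theorems~\ref{theorem:forest}, \ref{theorem:reduction} and~\ref{theorem:partition} and Corollary~\ref{corollary:main} hold with $23$ in place of $15$.
\end{theorem}

\subsection{Limits of Polynomial Time}

Corollary~\ref{corollary:main} assumes that the dimension is constant and that the constraint sees only the number of clients in a cluster. Neither assumption can simply be dropped. For the first this is known: with an unbounded number of size classes, deciding whether the optimal radius is zero is $\mathsf{NP}$-hard~\cite{CKK}. For the second, we prove the following in Section~\ref{section:hardness}.

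\begin{theorem}\label{theorem:hardness}
Consider the $k$-center problem without outliers in which each client is red or blue, an integer $a$ is given, and the numbers of red and blue clients in each cluster must be $(3,0)$, $(0,3)$ or $(a,1)$. For every constant $0<\veps<1$, it is $\mathsf{NP}$-hard to approximate this problem within a factor $n^{(1-\veps)z}$, even on instances that have a feasible clustering.
\end{theorem}

\noindent This problem has an $\FPT$ partition algorithm in the sense of~\cite{GJ}. One tries all $(3k)^k$ ways to give each cluster a pair of counts and one of the given centers, and solves a bottleneck matching problem for each color. Hence it has a $2^z$-approximation in $\FPT$ time.

\section{Related Work}\label{section:related}

Without constraints, the best polynomial-time factors are $2$ for $k$-center and $3$ for $k$-supplier, unless $\mathsf{P}=\mathsf{NP}$~\cite{HS}. Constant factors for uniform capacities are due to Bar-Ilan, Kortsarz and Peleg~\cite{BKP} and Khuller and Sussmann~\cite{KS}. Location-wise capacities were handled by LP rounding~\cite{CHK,An}. Cygan and Kociumaka~\cite{CK} added outliers, and Ding, Hu, Huang and Li~\cite{DHHL} added a uniform lower bound. Lower bounds are also studied in~\cite{Agg,AS,RS}. Table~\ref{table:known} compares the factors. For a single interval of sizes, the specialized algorithms remain better than ours.

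\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Constraint} & \textbf{$k$-Supplier} & \textbf{$k$-Center} & \textbf{This paper}\\\hline
Uniform lower bound & 5~\cite{AS} & 4~\cite{Agg} & 15\\\hline
Uniform capacity, or uniform interval & 13~\cite{CK,DHHL} & 13~\cite{CK,DHHL} & 15\\\hline
Location-wise capacities, uniform lower bound & 25~\cite{DHHL} & 25~\cite{DHHL} & \textbf{23}\\\hline
A constant number of classes of intervals & -- & -- & \textbf{15}\\\hline
Arbitrary set of allowed sizes & -- & -- & \textbf{15}\\\hline
Additive constraint of constant dimension & -- & -- & \textbf{15}\\\hline
The same, with location-wise capacities & -- & -- & \textbf{23}\\\hline
\end{tabular}
\caption{Polynomial-time factors for soft assignment with outliers, $z=1$ and no violation of constraints. A dash means that we know of no published constant factor.}\label{table:known}
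\end{table}

Chakrabarty, Krishnaswamy and Kumar~\cite{CKK} study any number of cluster-wise capacities. Their algorithms violate the capacities, which is unavoidable in that generality. The non-convex size constraint that has received the most attention is parity. It was introduced by Kim, Shin and An~\cite{KSA}, and Mettanant~\cite{Met} recently obtained the factors $3$ for $k$-center and $5$ for $k$-supplier. Those papers use hard assignment and let the required parity depend on the location, so their results and ours are incomparable.

We use several earlier ideas. Guessing the radius is due to Hochbaum and Shmoys~\cite{HS}. Growing a tree of well-separated centers and passing leftover clients towards its root is due to Khuller and Sussmann~\cite{KS}. The closest form of that argument is the pass-up procedure of~\cite{DHHL}, which builds clusters of one fixed size. Choosing separated facilities greedily by the number of clients they can serve, and the word \emph{skeleton}, come from~\cite{CK}. The new feature here is that one forest works exactly for all combinations of sizes. This rests on the anchoring rule of Section~\ref{section:notations} and on the pinning and exchange argument of Section~\ref{subsection:conversion}.

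\section{Notations}\label{section:notations}

Fix $R\ge0$. If there are no capacities, put $u(f)=\infty$ for all $f$. Let $B(y,r)=\{x\in C: d(x,y)\le r\}$. The \emph{weight} of a facility $f$ is
\[
w(f)=\min\{u(f),\,|B(f,R)|\}.
\]
An \emph{$R$-cluster} with center $f$ is a non-empty set $O\subseteq B(f,R)$ with $|O|\le u(f)$. It satisfies $|O|\le w(f)$.

We discard the facilities of weight $0$, and the clients that have no facility within distance $R$. No $R$-cluster uses them, and the discarded clients get empty lists. In this section and the next, $L$ and $C$ denote what remains. In particular, every single client forms an $R$-cluster.

A \emph{hub sequence} is a sequence $c_1,\dots,c_q$ of facilities, called \emph{hubs}, such that any two hubs are more than $6R$ apart and every facility is within $6R$ of a hub. It determines the following objects.
\begin{itemize}
\item The \emph{core} of a hub $c$ is $B(c,R)$, and its \emph{zone} is $B(c,3R)$. The zones are non-empty and pairwise disjoint.
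\item The \emph{anchor} $\alpha(x)$ of a client $x$ is the hub whose zone contains $x$. If there is no such hub, then $\alpha(x)=x$.
\item The \emph{home} $\tau(x)$ is the first hub in the sequence that is within $10R$ of $\alpha(x)$. It exists because every anchor is within $7R$ of a hub.
\end{itemize}
All clients of a zone have the same home, which we call the home of the zone. Since $d(x,\alpha(x))\le3R$, we have
\begin{equation}\label{eq:anchor}
d(x,\tau(x))\le13R,\qquad\text{and}\qquad d(\alpha(x),f)\le4R\ \text{ whenever } x\in B(f,R).
\end{equation}

We consider rooted forests $T$ on the hubs in which each edge has a positive integer \emph{width}. The parent of $c$ is $p(c)$, and the \emph{length} of an edge is the distance between its ends. We write $T_s$ for the forest that keeps all hubs and only the edges of width at least $s$.

\section{Algorithm for the Choice Forest}\label{section:forest}

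We first explain the difficulty. Suppose that all clusters have the same size $s$. Then one can work from the leaves of a tree of hubs towards the root. A hub serves the leftovers of its children, completes its last cluster with clients from its own core, and passes fewer than $s$ core clients to its parent. No client travels along more than one edge. With many different sizes, the core of a light hub may be needed by much larger clusters that are formed elsewhere. The hub then has nothing to hand over in exchange for its children's leftovers, and those clients may have to travel along many edges.

We avoid this by \emph{pinning} to each hub the clusters that meet its core. These clusters are unknown to the algorithm, but they lie inside the zone, and the whole zone has one home. So pinning takes clients from a single known place. The other clusters are rebuilt, possibly far from where they were, and keep only their sizes. The forest must have the following properties.

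\begin{definition}[Skeleton]
A \emph{skeleton} is a hub sequence together with a rooted forest $T$ on the hubs, with edge widths, such that:
\begin{enumerate}
\item[(S1)] The edge from a hub $c$ to its parent has width at most $|B(c,R)|$.
\item[(S2)] The home of the zone of $c$ is either $c$ or a neighbor of $c$ in $T$.
\item[(S3)] For every $R$-cluster $O$, the homes of all clients of $O$ lie in one connected component $K(O)$ of $T_{|O|}$, and every hub of $K(O)$ has capacity at least $|O|$.
\end{enumerate}
\end{definition}

\noindent The proof has two parts. Section~\ref{subsection:skeleton} computes a skeleton with short edges. Section~\ref{subsection:conversion} turns any skeleton into a choice forest.

\subsection{Computing a Skeleton}\label{subsection:skeleton}

\begin{lemma}\label{lemma:skeleton}
If there are no capacities, a skeleton with edges of length at most $14R$ can be computed in time $O(n^2)$.
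\end{lemma}
\begin{proof}
We choose the hubs one at a time. At step $j$, a facility is \emph{available} if it is more than $6R$ from each of $c_1,\dots,c_{j-1}$. An available facility is a \emph{candidate} if it is within $14R$ of one of these hubs. We stop when no facility is available. Otherwise there are two cases.
\begin{itemize}
\item If there is a candidate, let $c_j$ be a candidate of maximum weight and put $b_j=w(c_j)$. Its parent is the first earlier hub within $10R$ of it, if there is one, and otherwise any earlier hub within $14R$ of it. The edge to the parent has width $b_j$.
\item If there is no candidate, let $c_j$ be any available facility, make it a root, and put $b_j=0$.
\end{itemize}
The result is a hub sequence. The weights and homes take $O(n^2)$ time, and each step takes $O(n)$ time if we maintain the distance from every facility to its nearest hub. Property (S1) holds because $w(c)=|B(c,R)|$. Property (S2) follows from the choice of the parent; note that a root has no earlier hub within $14R$.

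For (S3), let $O$ be an $R$-cluster with center $f$ and size $s$. Cut the sequence $c_1,\dots,c_q$ just before every hub $c_j$ with $b_j<s$, and call the pieces \emph{blocks}.

\emph{Each block is connected in $T_s$.} Suppose $c_j$ is not the first hub of its block. Then $b_j\ge s$, so $c_j$ has a parent $c_i$, and the edge between them is in $T_s$. At every step $h$ with $i<h\le j$, the facility $c_j$ was available and within $14R$ of the existing hub $c_i$. It was therefore a candidate, and $b_h\ge w(c_j)\ge s$. Hence $c_i$ is in the same block as $c_j$. By induction, every hub is connected in $T_s$ to the first hub of its block.

\emph{The homes of $O$ lie in one block.} Let $x,y\in O$ have homes $c_i$ and $c_j$ with $i<j$, and let $i<h\le j$. By~\eqref{eq:anchor},
\[
d(f,c_i)\le d(f,\alpha(x))+d(\alpha(x),c_i)\le14R.
\]
Every hub $c$ chosen before step $h$ precedes the home of $y$, so
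\[
d(f,c)\ge d(\alpha(y),c)-d(\alpha(y),f)>10R-4R=6R.
\]
Thus $f$ was a candidate at step $h$, and $b_h\ge w(f)\ge s$. So there is no cut between $c_i$ and $c_j$.

All capacities are infinite, so these two facts give (S3).
\end{proof}

\noindent In this construction, the first hub of a block can have small weight. With capacities it might then be unable to serve a large cluster, so we choose the hubs differently.

\begin{lemma}\label{lemma:skeleton_cap}
For arbitrary capacities, a skeleton with edges of length at most $20R$ can be computed in time $O(n^2\log n)$.
\end{lemma}
\begin{proof}
Scan the facilities in order of non-increasing weight, and make a facility a hub if it is more than $6R$ from all earlier hubs. This gives a hub sequence with $w(c_1)\ge\dots\ge w(c_q)$. Every facility $f$ has a hub $\pi(f)$ with $d(f,\pi(f))\le6R$ and $w(\pi(f))\ge w(f)$.

We build $T$ as in Kruskal's algorithm. In round $j=1,\dots,q$, go through the earlier hubs within $20R$ of $c_j$. Start with the home of the zone of $c_j$, if this home is not $c_j$ itself. Join each of these hubs to $c_j$ by an edge of width $w(c_j)$, unless the edge closes a cycle. At the end, root each tree arbitrarily. All of this takes $O(n^2\log n)$ time.

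The width of an edge is the smaller of the weights of its ends, which gives (S1). The hub $c_j$ is isolated when round $j$ begins, so the first edge considered in that round is added. This gives (S2).

For (S3), let $O$ be an $R$-cluster with center $f$ and size $s$. Then $w(\pi(f))\ge s$. Let $j$ be the last index with $w(c_j)\ge s$. The edges of $T_s$ are those added in the first $j$ rounds. Therefore any two of $c_1,\dots,c_j$ that are within $20R$ of each other are connected in $T_s$. For $x\in O$, inequality~\eqref{eq:anchor} gives $d(\alpha(x),\pi(f))\le10R$. So $\tau(x)$ comes no later than $\pi(f)$ in the sequence, and $d(\tau(x),\pi(f))\le20R$. Hence all homes of $O$ lie in the component of $\pi(f)$ in $T_s$. This component is contained in $\{c_1,\dots,c_j\}$, and each of these hubs $c$ has $u(c)\ge w(c)\ge s$.
\end{proof}

\subsection{Conversion: Skeleton to Choice Forest}\label{subsection:conversion}

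Given a skeleton, define the lists by
\begin{equation}\label{eq:lists}
\Lambda(x)=
\begin{cases}
\{c,\,p(c)\} & \text{if $x$ is in the core of $c$ (only $\{c\}$ if $c$ is a root)},\\
\{c,\,\tau(x)\} & \text{if $x$ is in the zone of $c$ but not in its core},\\
\{\tau(x)\} & \text{if $x$ is in no zone}.
\end{cases}
\end{equation}
By (S2), each list is a single hub or an edge of $T$. For each hub $c$, let $\hat c$ be a facility of maximum capacity within distance $2R$ of $c$. If there are no capacities, take $\hat c=c$.

\begin{lemma}\label{lemma:conversion}
Let $O_1,\dots,O_\ell$ be any partition of $C$ into $R$-clusters. There are a partition $O'_1,\dots,O'_\ell$ of $C$ and hubs $v_1,\dots,v_\ell$ such that, for every $i$,
\[
|O'_i|=|O_i|\le u(\hat v_i)\qquad\text{and}\qquad v_i\in\Lambda(x)\ \text{ for all }x\in O'_i.
\]
\end{lemma}
\begin{proof}
We first \emph{place} every cluster at a hub, and then distribute the clients.

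\medskip\noindent\textbf{Step 1: pinned clusters.}
Suppose that a cluster with center $f$ meets the core of a hub $c$. Then $d(f,c)\le2R$. So the cluster lies in the zone of $c$, and its size is at most $u(f)\le u(\hat c)$. The zones are disjoint, so it meets no other core. We call such a cluster \emph{pinned} and place it at $c$. Let $Y_c$ be the union of the clusters pinned to $c$. Since the clusters cover $C$,
\begin{equation}\label{eq:pinned}
B(c,R)\subseteq Y_c\subseteq B(c,3R).
\end{equation}
The other clusters, and their clients, are \emph{free}. Let $X_c$ be the set of free clients with home $c$.

\medskip\noindent\textbf{Step 2: free clusters.}
For each free client $x$, put a token on the hub $\tau(x)$ and let the cluster containing $x$ \emph{own} it. We process the hubs one at a time, children before parents, and maintain the following invariant.
\begin{quote}
Every token is owned by a free cluster that is not yet placed. Each such cluster $O$ owns exactly $|O|$ tokens, and they lie on unprocessed hubs of $K(O)$.
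\end{quote}
Here $K(O)$ is the fixed component given by (S3), so the invariant holds at the start.

Let $c$ be the next hub. Call a cluster \emph{split} if it owns a token on $c$ and a token on another hub. Suppose that two clusters $O$ and $\widetilde O$ are split, with $|O|\ge|\widetilde O|$. Both $K(O)$ and $K(\widetilde O)$ contain $c$, and $T_{|O|}$ is a subgraph of $T_{|\widetilde O|}$. Hence $K(O)\subseteq K(\widetilde O)$. Let $O$ give $\widetilde O$ one of its tokens that is not on $c$, and receive in return a token of $\widetilde O$ on $c$. No token moves, and the invariant is preserved. Repeat this exchange until all tokens of $O$ are on $c$ or no token of $\widetilde O$ is on $c$. The number of split clusters has then decreased. Continuing in this way, we reach a state with at most one split cluster.

If there is no split cluster, put $e_c=0$. Otherwise let $O$ be the split cluster. It owns a token on an unprocessed hub $c'\ne c$ of $K(O)$. All proper descendants of $c$ have been processed, so $c$ is not a root and the path from $c$ to $c'$ starts with the edge to $p(c)$. This path lies in $K(O)$. Hence $p(c)\in K(O)$, and the edge to $p(c)$ has width at least $|O|$. Let $e_c$ be the number of tokens of $O$ on $c$, and move these tokens to $p(c)$. In both cases, (S1) gives
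\begin{equation}\label{eq:export}
0\le e_c\le|B(c,R)|,\qquad\text{and $e_c=0$ if $c$ is a root.}
\end{equation}

Now every cluster that owns a token on $c$ has all its tokens there. Place these clusters at $c$ and delete their tokens. This restores the invariant. Each such cluster $O$ has $c\in K(O)$, so $|O|\le u(c)\le u(\hat c)$ by (S3). Let $\mu_c$ be their total size. Counting the tokens that were on $c$ gives
\begin{equation}\label{eq:balance}
|X_c|+\sum_{c':\,p(c')=c}e_{c'}=e_c+\mu_c .
\end{equation}
After the last hub is processed no token remains, so every cluster has been placed. Let $v_i$ be the hub at which $O_i$ is placed.

\medskip\noindent\textbf{Step 3: the clients.}
A token may have moved along many edges. We reproduce the same counts by moving core clients along one edge each. By~\eqref{eq:export}, we can choose a set $E_c\subseteq B(c,R)$ of $e_c$ clients for every hub $c$. By~\eqref{eq:pinned}, $E_c\subseteq Y_c$. Define
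\[
S_c=X_c\ \cup\ (Y_c\setminus E_c)\ \cup\bigcup_{c':\,p(c')=c}E_{c'} .
\]
The sets $X_c$ and $Y_c$, over all hubs, partition $C$, and $E_c$ is empty for a root. So the sets $S_c$ also partition $C$. By~\eqref{eq:balance},
\[
|S_c|=|X_c|+|Y_c|-e_c+\sum_{c':\,p(c')=c}e_{c'}=|Y_c|+\mu_c=\sum_{i:\,v_i=c}|O_i| .
\]
We can therefore cut $S_c$ into sets $O'_i$ with $|O'_i|=|O_i|$, one for each $i$ with $v_i=c$.

It remains to check that every client of $S_c$ has $c$ on its list. A client of $X_c$ is free, so it lies in no core and its list contains its home $c$. A client of $Y_c$ lies in the zone of $c$. A client of $E_{c'}$, for a child $c'$ of $c$, lies in the core of $c'$. In each case~\eqref{eq:lists} puts $c$ on the list.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{theorem:forest} and~\ref{theorem:capacities}]
Compute a skeleton by Lemma~\ref{lemma:skeleton}, or by Lemma~\ref{lemma:skeleton_cap} if there are capacities, and form the lists~\eqref{eq:lists}. Replace every hub $c$ by $\hat c$ in the forest and in the lists. The facilities $\hat c$ are distinct because the hubs are more than $6R$ apart. The result is a choice forest.

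For (a), suppose first that there are no capacities. A client in the zone of $c$ is within $3R$ of $c$. A client in the core of $c$ is within $R+14R$ of $p(c)$. Every client is within $13R$ of its home. All these distances are at most $15R$. With capacities, the second distance is at most $R+20R$, and replacing $c$ by $\hat c$ adds at most $2R$. This gives $23R$.

For (b), take a clustering of radius at most $R$. Its non-empty clusters are $R$-clusters. Add a singleton cluster for every client that is uncovered and was not discarded. Apply Lemma~\ref{lemma:conversion} and give $O'_i$ the center $\hat v_i$. Finally, delete the images of the added singletons and restore the empty clusters.

The remaining parts of Theorem~\ref{theorem:capacities} follow from Appendices~\ref{appendix:reduction} and~\ref{appendix:partition}, which allow capacities.
\end{proof}

\section{Hardness: Two-Color k-Center Problem}\label{section:hardness}

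We reduce from \textsc{Exact Cover by 3-Sets}. The input is a set $U$, with $|U|$ divisible by $3$, and a family of $N$ three-element subsets of $U$. The question is whether some subfamily partitions $U$. The problem is $\mathsf{NP}$-complete even if every element lies in at most three sets~\cite[Problem SP2]{GareyJohnson}. We may assume that every element lies in some set, so that $|U|\le3N$.

\begin{proof}[Proof of Theorem~\ref{theorem:hardness}]
Let $h=(84N)^{\lceil1/\veps\rceil}$ and $a=3h+1$. Build a graph with a red vertex for each element $e$ and a blue vertex for each set $S$. Whenever $e\in S$, join the two vertices by a path
\[
e,\ r_1,\dots,r_h,\ b_h,\dots,b_1,\ S
\]
with $2h$ new inner vertices, where the $r_j$ are red and the $b_j$ are blue. We call this path a \emph{link}. Each vertex carries clients of its own color. An element vertex carries $4$ clients, each vertex $r_h$ carries $a+2$ clients, and every other vertex carries $3$. The distance between two different clients is the graph distance between their vertices, raised to $1$ if it is $0$ and lowered to $h+1$ if it exceeds $h+1$. This is a metric.

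The inner vertices of a link carry $6h$ red and $3h$ blue clients. In total there are $4|U|+18Nh$ red and $3N+9Nh$ blue clients, so $n\le42Nh$. Call a cluster with counts $(a,1)$ \emph{mixed}, and call the other clusters \emph{triples}. Put
\[
k=|U|+\frac{n-(a+1)|U|}{3}.
\]
After any $|U|$ mixed clusters are formed, the remaining numbers of red and of blue clients are non-negative multiples of $3$. So $k$ is an integer, and a feasible clustering always exists.

\emph{If an exact cover exists, the optimal radius is at most $1$.} Do the following on each of the three links of each set in the cover. Form a mixed cluster from $a$ clients on $r_h$ and one client on $b_h$. The two clients left on $r_h$ form a triple with one client on $r_{h-1}$. The two left there form a triple with one on $r_{h-2}$, and so on, until one client is taken from $e$. Proceed in the same way on the blue side, until one client is taken from $S$. Each element vertex loses one of its four clients, and each set vertex of the cover loses all three. The number of remaining clients on each vertex is now a multiple of $3$, and we group them into triples. There are $|U|$ mixed clusters, and hence $k$ clusters in total. Every cluster has diameter $1$, and any of its members can be its center.

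\emph{If the optimal radius is at most $h/2$, an exact cover exists.} All clusters now have diameter at most $h$. The \emph{territory} of an element is its vertex together with the red vertices of its links. The territory of a set is its vertex together with the blue vertices of its links. Different territories of the same color are more than $h$ apart, so every triple lies in one territory.

An element vertex is more than $h$ from every blue vertex, and a set vertex is more than $h$ from every red vertex. So a path of length at most $h$ from a red vertex to a blue vertex uses only inner vertices of one link. Hence every mixed cluster lies on the inner vertices of one link. Since $6h<2a$, each link holds at most one mixed cluster. Call the link \emph{active} if it holds one.

The number of clients in the territory of an element is $1$ modulo $3$, and $a\equiv1\pmod3$. So the number of active links at the element is $1$ modulo $3$. It has at most three links, so exactly one is active. The number of clients in the territory of a set is $0$ modulo $3$, so either none or all three of its links are active. The sets with active links therefore partition $U$.

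Finally, $n^{1-\veps}\le42N\cdot h^{1-\veps}\le h/2$. An $n^{(1-\veps)z}$-approximation algorithm thus returns a clustering of radius at most $h/2$ if and only if an exact cover exists. The construction has polynomial size for constant $\veps$.
\end{proof}

\noindent The proof applies to both soft and hard assignment. It also applies to $k$-supplier, which contains $k$-center.

\section{Conclusion}\label{section:conclusion}

Up to a constant factor in the radius, the cluster sizes that a metric can realize are described by one forest in which every client has at most two choices. This gives a common polynomial-time algorithm for additive size constraints. With two colors, $\FPT$ time cannot in general be replaced by polynomial time, unless $\mathsf{P}=\mathsf{NP}$.

We do not claim that the factors $15$ and $23$ are optimal. In particular, we do not know whether the $\FPT$ factor $3$ for $k$-supplier can be reached in polynomial time for an arbitrary set of allowed sizes. Our conversion may also rebuild a cluster far from its original center. For this reason it does not cover lower bounds that depend on the location, or hard assignment for $k$-supplier, and we leave these cases unresolved.

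\begin{thebibliography}{99}\small
\bibitem{Agg} G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller and A. Zhu. Achieving anonymity via clustering. \emph{ACM Transactions on Algorithms}, 6(3), 2010.
\bibitem{AS} S. Ahmadian and C. Swamy. Approximation algorithms for clustering problems with lower bounds and outliers. In \emph{ICALP}, 2016.
\bibitem{An} H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan and O. Svensson. Centrality of trees for capacitated $k$-center. \emph{Mathematical Programming}, 154, 2015.
\bibitem{BKP} J. Bar-Ilan, G. Kortsarz and D. Peleg. How to allocate network centers. \emph{Journal of Algorithms}, 15(3), 1993.
\bibitem{CKK} D. Chakrabarty, R. Krishnaswamy and A. Kumar. The heterogeneous capacitated $k$-center problem. In \emph{IPCO}, 2017. arXiv:1611.07414.
\bibitem{CHK} M. Cygan, M. Hajiaghayi and S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. In \emph{FOCS}, 2012. arXiv:1208.3054.
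\bibitem{CK} M. Cygan and T. Kociumaka. Constant factor approximation for capacitated $k$-center with outliers. In \emph{STACS}, 2014. arXiv:1401.2874.
\bibitem{DHHL} H. Ding, L. Hu, L. Huang and J. Li. Capacitated center problems with two-sided bounds and outliers. In \emph{WADS}, 2017. arXiv:1702.07435.
\bibitem{DX} H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In \emph{SODA}, 2015. arXiv:1810.01049.
\bibitem{GareyJohnson} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. W. H. Freeman, 1979.
\bibitem{GJ} D. Goyal and R. Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. arXiv:2110.14242, 2021.
\bibitem{HS} D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33(3), 1986.
\bibitem{KS} S. Khuller and Y. J. Sussmann. The capacitated $K$-center problem. \emph{SIAM Journal on Discrete Mathematics}, 13(3), 2000.
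\bibitem{KSA} K. Kim, Y. Shin and H.-C. An. Constant-factor approximation algorithms for parity-constrained facility location and $k$-center. \emph{Algorithmica}, 85, 2023.
\bibitem{Met} V. Mettanant. Tight and improved approximations for parity-constrained weighted $k$-center and $k$-supplier. arXiv:2612.23644, 2026.
\bibitem{RS} C. R\"osner and M. Schmidt. Privacy preserving clustering with constraints. In \emph{ICALP}, 2018. arXiv:1802.02497.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{theorem:reduction}}\label{appendix:reduction}

Sort the set consisting of $0$ and all distances between clients and facilities. If the instance is feasible, its optimal radius $R^*$ is in this set. Say that a value $R$ \emph{succeeds} if the forest partition algorithm finds a feasible clustering on the choice forest for $R$. By part (b) of Theorem~\ref{theorem:forest}, every $R\ge R^*$ succeeds. In particular, if the largest value fails, the instance is infeasible.

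Otherwise, binary search finds, with $O(\log n)$ trials, a successful value $R$ that is either the smallest value or has a failing predecessor. A failing value is smaller than $R^*$, so $R\le R^*$ in both cases. By part (a), the clustering found for $R$ has radius at most $15R^*$. Its cost is therefore at most $15^z$ times the optimum. With capacities, the same argument gives $23^z$. \qed

\section{Forest Partition Algorithm}\label{appendix:partition}

We prove Theorem~\ref{theorem:partition}, allowing capacities. Root each tree of the choice forest. For a node $v$, let $n_v$ be the number of clients with list $\{v\}$. Let $a_v$ be the number with list $\{v,p(v)\}$, where $a_v=0$ for a root.

Clients with the same list are interchangeable. So we only have to decide, for each $v$, the number $y_v\in\{0,\dots,a_v\}$ of clients with list $\{v,p(v)\}$ that are offered to $v$. The others are offered to $p(v)$. A clustering that respects the forest, with prescribed cluster sizes at each node, exists if and only if the $y_v$ can be chosen so that the total size at each node $v$ is at most
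\[
n_v+y_v+\sum_{v':\,p(v')=v}(a_{v'}-y_{v'}).
\]

An \emph{item} is a pair $(s,g)$ with $s\ge1$ and $g\in G(s)$. It stands for a labeled non-empty cluster. The \emph{signature} of a multiset of items consists of the sum of the labels, the number of items, and the sum of the sizes. Only signatures in
\[
V=\{0,\dots,kW\}^D\times\{0,\dots,k\}\times\{0,\dots,|C|\}
\]
can occur in a solution or in a part of one. Below, a sum of sets of signatures is their Minkowski sum intersected with $V$.

Let $Q_v(j)$ be the set of signatures in $V$ of multisets of items in which every size is at most $u(v)$ and the total size is at most $j$. It is computed by starting from the zero signature and adding one item at a time. For $0\le y\le a_v$, let $P_v(y)$ be the set of signatures of all clusters in the subtree of $v$ that can be attained with $y_v=y$. If $v$ has children $v_1,\dots,v_r$, the condition above gives
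\[
P_v(y)=\bigcup_{y_1,\dots,y_r}\Big(P_{v_1}(y_1)+\dots+P_{v_r}(y_r)+Q_v\Big(n_v+y+\sum_{j=1}^r(a_{v_j}-y_j)\Big)\Big),
\]
where $0\le y_j\le a_{v_j}$. To evaluate this union, take the children one at a time. For each value of the partial sum $\sum_j(a_{v_j}-y_j)$, which is at most $|C|$, store the signatures attained so far. All the sets $P_v(y)$ are then computed from the leaves upwards in time polynomial in $n$ and $|V|$.

The sum of the sets $P_v(0)$ over all roots $v$ is exactly the set of signatures of labeled clusterings that respect the forest and the capacities, with empty clusters omitted. A signature $(g,k',s)$ in this set comes from a feasible clustering if and only if $s\ge|C|-m$ and $g+g_0\in\Omega$, where $g_0$ is some sum of $k-k'$ labels from $G(0)$. The possible sums $g_0$ are again computed by adding one label at a time.

If there is such a signature, we trace back through the tables to recover the numbers $y_v$ and the items at each node, and we fill the clusters at each node with clients offered to it. Otherwise no feasible clustering respects the forest. Since $|V|\le(kW+1)^D(n+1)^2$, the running time is $(kW+1)^{O(D)}\cdot n^{O(1)}$. \qed

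\end{document}
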